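# Stability of Buffered Aloha with Backoff in the Independent-Queue Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lee and Dai found an interval of retransmission factors, the absolute stable region, on which buffered Aloha with *K*-exponential backoff is stable in their independent-queue model. This paper gives a short proof of that theorem in the same model, for every cutoff phase $1\le K\le\infty$, every $n\ge2$ and every aggregate input rate up to $e^{-1}$. The proof counts the transmissions of one packet and compares the throughput with $-p\ln p$. It needs no phase distribution, multinomial sum or expansion of the Lambert W function. It also covers trajectories that pass through overloaded states, and it isolates one boundary case in which the throughput is stable but the desired stable point may not be reached. An example shows that the theorem does not extend to the exact network of interacting queues.

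*Index Terms*—Random access, buffered Aloha, exponential backoff, decoupling approximation, stability

## I. INTRODUCTION

A backoff protocol has to balance two risks. Nodes that retransmit too eagerly jam the channel, while nodes that wait too long cannot empty their buffers. The stability problem asks for the range of parameters between these failures.

The throughput curve $Ge^{-G}$ goes back to Abramson's analysis [1], and the resulting bistability was described by Carleial and Hellman [2]. Buffered networks with fixed transmission probabilities were studied in [3-5]. With infinitely many nodes, binary exponential backoff is unstable [6], and so is every other backoff protocol [7]. With finitely many nodes, binary exponential backoff is stable at small input rates [8], and approximate stability regions for a general cutoff phase are computed in [9].

Lee and Dai [10] obtained an explicit answer by treating the queues as independent and linking them through a common probability of success $p$. Their main theorem, assembled from Theorems 1–4 of [10], gives an interval $S=[q_l,q_u]$ of retransmission factors. On this interval $p$ converges to a desired stable point $p_L$, the offered load there is at most 1, and the throughput equals the input rate. The framework was developed further in [11-14].

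The proof in [10], repeated in [11], solves the Markov chain of backoff phases and substitutes the solution into a sum over node states. The backoff parameters then cancel. Convergence is read from the graph of the resulting recursion, whose derivation assumes that the queues are not overloaded.

We avoid this computation. Counting transmissions gives the identity
$$\text{throughput at step } t=-p_t\ln p_{t+1},$$
whether or not the queues are overloaded. The throughput never exceeds the input rate, so comparison with $-p_t\ln p_t$ shows which way $p_t$ moves and where it stops.

The counting device is not new. Kumar, Altman, Miorandi and Goyal [15] used it to simplify the saturated analysis of IEEE 802.11. The closest work is that of Liew, Zhang and Chen [16]. For $K=\infty$, they sum the mean service time over attempts and express the equilibrium throughput as the attempt rate times the probability of success. A sum over phases for the mean service time also appears in [12]. Our contribution is to derive the whole stable-region theorem from this count, including convergence, for all $K$ at once.

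In the independent-queue model, with $n\ge2$ and $0<\hat\lambda\le e^{-1}$, the two principal cases are as follows.

**Geometric Retransmission ($K=1$):** The region is
$$\frac{\hat\lambda(1-p_L)}{p_L(n-\hat\lambda)}\le q\le-\frac{\ln p_S}{n},$$
and its maximum stable throughput is $e^{-1}$.

**Exponential Backoff ($K=\infty$):** The region is
$$\frac{1-p_L}{1-\hat\lambda/n}\le q\le-\frac{\ln p_S}{n},$$
and its maximum stable throughput is asymptotic to $(\ln n)/n$.

For every $K$ and every $q$ in the region, the throughput converges to the input rate. The probability of success converges to $p_L$, except possibly when $q=q_u$ and all nodes start in phase 1. The proof in [10] does not cover this case either, and we show that the exception is real.

Section II states the model and carries out the count. Section III proves the main theorem. Section IV applies the same count to the undesired stable point. Section V compares the proofs and discusses the limits of the model, and Section VI concludes.

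We use the following notation:

- $n$, $K$, $q$: number of nodes, cutoff phase and retransmission factor
- $\lambda$, $\hat\lambda=n\lambda$: input rates of a node and of the network
- $T(p)$, $\rho(p)$: mean service time and offered load
- $G(p)$, $\theta(p)$: attempt rate and throughput of the network
- $p_S\le p_L$: the roots of $h(p)=\hat\lambda$, where $h(p)=-p\ln p$

## II. PRELIMINARY ANALYSIS

Throughout, $n\ge2$, $1\le K\le\infty$, $0<q<1$ and $0<\hat\lambda\le e^{-1}$.

### A. Buffered Aloha with Backoff

Each node has an infinite buffer fed by Bernoulli arrivals of rate $\lambda$. A head-of-line (HOL) packet that has collided $j$ times is in phase $i=\min(j,K)$ and is sent with probability $q^i$ in each slot. The *independent-queue model* of [10] consists of three assumptions.

**(A1)** Given $p\in(0,1]$, transmissions succeed independently with probability $p$. Let $T(p)\in[1,\infty]$ be the mean service time of an HOL packet, and let $\rho(p)=\lambda T(p)$. A node is busy with probability $\min\{\rho(p),1\}$, and the network throughput is
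$$\theta(p)=\min\{\hat\lambda,\;n/T(p)\}.\tag{1}$$

**(A2)** The attempt rate $G(p)$ is the mean number of busy nodes times the long-run number of transmissions per slot of a busy node. The probability of success evolves by
$$p_{t+1}=e^{-G(p_t)}.\tag{2}$$

**(A3)** A configuration with $n_b$ backlogged nodes, of which $n_i$ are in phase $i\ge1$, has attempt rate
$$G_c=(n-n_b)\lambda+\sum_{i\ge1}n_iq^i.\tag{3}$$
A network started in this configuration has $p_0=e^{-G_c}$.

Formulas (1) and (3) are equations (81) and (21) of [10]. Rule (2) is the update used in Theorems 1, 2 and 6 there, including the large-$n$ exponential approximation. As in [10], *throughput stability* means $\theta=\hat\lambda$, and *delay stability* means $\rho<1$. A finite mean delay also requires a finite second moment of the service time [12], [16].

**Lemma 1.** *Under (A1) and (A2), for every $p\in(0,1]$,*
$$T(p)=\sum_{j\ge0}\frac{(1-p)^j}{q^{\min(j,K)}},\qquad G(p)=\frac{\theta(p)}{p}.\tag{4}$$

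Proof: A packet needs a $(j+1)$st transmission with probability $(1-p)^j$. This takes $q^{-\min(j,K)}$ slots on average, including the wait. Summing over $j$ gives $T(p)$, and shows that a packet is sent $1/p$ times on average. By the strong law of large numbers, a busy node makes $1/(pT(p))$ transmissions per slot, which is zero if $T(p)=\infty$. Multiplying by $n\min\{\lambda T(p),1\}$ gives $\theta(p)/p$. □

### B. Stable Points

Since $h'(p)=-1-\ln p$, the function $h$ rises strictly from 0 to $e^{-1}$ on $(0,e^{-1}]$ and falls strictly to 0 on $[e^{-1},1]$. Hence the equation $h(p)=\hat\lambda$, or equivalently $p=e^{-\hat\lambda/p}$, has exactly the roots $p_S\le e^{-1}\le p_L<1$, and
$$h\ge\hat\lambda\ \text{ on }[p_S,p_L],\qquad h\le\hat\lambda\ \text{ on }[p_L,1].\tag{5}$$
Put $q_u=-(\ln p_S)/n$. Then $q_u\ge1/n>\lambda$.

## III. ABSOLUTE STABILITY

The four parts below correspond to Theorems 1, 4, 3 and 2 of [10], respectively.

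**Theorem 1** (Lee and Dai)**.** *Assume (A1)–(A3), with $n\ge2$, $1\le K\le\infty$, $0<q<1$ and $0<\hat\lambda\le e^{-1}$.*

*1) A value $p$ with $\rho(p)\le1$ is a fixed point of (2) iff $p=e^{-\hat\lambda/p}$.*

*2) The equation $\rho(p_L)=1$ has a unique root $q=q_l$ in $(0,1)$. Moreover, $\rho(p_L)<1$ for $q>q_l$, and $\rho(p_L)>1$ for $q<q_l$.*

*3) If $q\le q_u$, every configuration has $G_c\le-\ln p_S$. Equality requires that $q=q_u$ and that all nodes are in phase 1.*

*4) If $q\ge q_l$ and $p_0\ge p_S$, then $p_t\ge p_S$ for all $t$ and $\theta(p_t)\to\hat\lambda$. If also $p_0>p_S$, then $p_t\to p_L$.*

*Consequently, for $q\in S=[q_l,q_u]$ and any initial configuration, the throughput converges to $\hat\lambda$. Outside the equality case of part 3, $p_t$ converges to $p_L$, where the network is delay stable if $q>q_l$.*

Proof: 1) If $\rho(p)\le1$, then $\theta(p)=\hat\lambda$, so $G(p)=\hat\lambda/p$.

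2) By (4), $\rho(p_L)$ is continuous and strictly decreasing in $q$ where it is finite. It diverges at the left end of that range, which is 0 for finite $K$ and $1-p_L$ for $K=\infty$. At $q=1$ it equals $\lambda/p_L\le1/n<1$.

3) Each node contributes either $\lambda<q_u$ or $q^i\le q\le q_u$ to (3). The total is at most $nq_u$, with equality only if every contribution equals $q_u$.

4) By (2) and (4),
$$\theta(p_t)=-p_t\ln p_{t+1},\qquad\text{whereas}\qquad h(p_t)=-p_t\ln p_t.\tag{6}$$
If $p_t\in[p_S,p_L]$, then $\theta(p_t)\le\hat\lambda\le h(p_t)$, so $p_{t+1}\ge p_t$.

If $p_t\in[p_L,1]$, then $\rho(p_t)\le\rho(p_L)\le1$, because the series (4) decreases in $p$. Thus $\theta(p_t)=\hat\lambda\ge h(p_t)$, and
$$p_t\ \ge\ p_{t+1}=e^{-\hat\lambda/p_t}\ \ge\ e^{-\hat\lambda/p_L}=p_L.$$

So the sequence is nondecreasing until it enters $[p_L,1]$, if it ever does. After that it stays there and is nonincreasing. It therefore remains at least $p_S$ and has a limit $p\ge\min\{p_0,p_L\}$. By (6), $\theta(p_t)\to h(p)$.

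If the sequence enters $[p_L,1]$, then $\theta(p_t)=\hat\lambda$ from then on, so $h(p)=\hat\lambda$ and $p=p_L$. Otherwise $p\in[p_0,p_L]$, and $\theta\le\hat\lambda$ together with (5) again gives $h(p)=\hat\lambda$. When $p_0>p_S$, the only such $p$ is $p_L$. □

*Remark 1.* The proof of part 4 uses only that $\theta\le\hat\lambda$, with equality on $[p_L,1]$. Taking $\theta\equiv\hat\lambda$ therefore proves convergence of the recursion $p_{t+1}=e^{-\hat\lambda/p_t}$ from every $p_0>p_S$, with no condition on $q$. This is the literal form of Theorem 2 of [10].

*Remark 2.* The exception cannot be removed. Let $K=1$, $\hat\lambda<e^{-1}$ and $q=q_u<1$, and start all nodes in phase 1, so that $p_0=p_S$. Since $\lambda=p_Sq$, formula (4) gives $\rho(p_S)=1-p_S(1-q)<1$. Hence $q>q_l$, yet $p_t=p_S\ne p_L$ for all $t$ by part 1.

Let $\hat\lambda_{\max}$ be the supremum of the rates $\hat\lambda\le e^{-1}$ for which $S$ is nonempty.

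**Corollary 1.** *For $K=1$,*
$$q_l=\frac{\hat\lambda(1-p_L)}{p_L(n-\hat\lambda)},$$
*and $\hat\lambda_{\max}=e^{-1}$ is attained with $q=1/n$.*

Proof: Here $T(p)=1+(1-p)/(pq)$, which gives $q_l$. Since $\hat\lambda\le e^{-1}\le p_L$,
$$q_l\le\frac{1-e^{-1}}{n-e^{-1}}<\frac1n\le q_u.\qquad\square$$

**Corollary 2.** *For $K=\infty$, we have $q_l=(1-p_L)/(1-\lambda)$. Also $\hat\lambda_{\max}\le(\ln n)/n$ for $n\ge3$, and $\hat\lambda_{\max}\sim(\ln n)/n$ as $n\to\infty$. At this rate, $q_l\sim q_u\sim(\ln n)/n$.*

Proof: Here $T(p)=q/(p+q-1)$ for $p>1-q$, which gives $q_l$. Put
$$r=\frac{q_l}{\hat\lambda}=\frac{1-p_L}{(1-\lambda)h(p_L)}.$$
Then $r>1$, because $h(p)\le1-p$. Also $r\to1$ as $\hat\lambda\to0$, uniformly in $n$. Since $q_u=\hat\lambda/(np_S)$, the region is nonempty iff $p_S\le1/(rn)$.

For $n\ge3$ this forces $\hat\lambda=h(p_S)<h(1/n)=(\ln n)/n$. Conversely, for fixed $c>1$ and large $n$, the condition holds at $\hat\lambda=h(1/(cn))=\ln(cn)/(cn)$. Letting $c\downarrow1$ gives the asymptotic value. At that rate, $q_l\sim\hat\lambda$ and $nq_u=-\ln p_S\sim-\ln\hat\lambda\sim\ln n$. □

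## IV. PSEUDO-STABILITY OF EXPONENTIAL BACKOFF

This section is not needed for Theorem 1. When all nodes are busy, the update is $p\mapsto\exp\{-n/(pT(p))\}$. Its fixed point in $(0,1)$ is the undesired stable point $p_A$ of [10], and it solves
$$h(p)T(p)=n.\tag{7}$$
Lemma 1 locates this point without Lambert W estimates. The identity in part 2 below appears in [16]. As we recall it, the criterion $p_S\le p_A\le p_L$ used for part 3 appears in [13].

**Theorem 2.** *Under (A1) and (A2), equation (7) has a unique root $p_A\in(0,1)$.*

*1) For finite $K$, $p_A\le\exp(-nq^K)$. For $K=1$ and fixed $q$, $p_A\sim e^{-nq}$ as $n\to\infty$.*

*2) For $K=\infty$, $p_A=1-q+qh(p_A)/n$. Hence $0<p_A-(1-q)\le q/(en)$.*

*3) For $K=\infty$, $\theta(p_A)=\hat\lambda$ iff*
$$\frac{1-p_L}{1-\lambda}\le q\le\frac{1-p_S}{1-\lambda}.\tag{8}$$

Proof: Where $T(p)$ is finite, subtracting $(1-p)T(p)$ from the series (4) gives
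$$pT(p)=1+(1-q)\sum_{j=1}^K\Big(\frac{1-p}{q}\Big)^j.$$
On that range, $hT=(-\ln p)\cdot pT$ therefore decreases continuously and strictly from $\infty$ to 0. This gives the unique root.

1) By (4), $pT(p)\le q^{-K}$, so $-\ln p_A\ge nq^K$. For $K=1$, equation (7) reads $-\ln p_A=nq/(1-(1-q)p_A)$. Thus $0\le-\ln p_A-nq\le np_A\to0$.

2) Substitute $T(p)=q/(p+q-1)$ into (7), and use $0<h(p_A)\le e^{-1}$.

3) By (1) and (7), $\theta(p_A)=\min\{\hat\lambda,h(p_A)\}$. This equals $\hat\lambda$ iff $p_S\le p_A\le p_L$. Since $hT$ decreases and equals $n\rho$ at $p_S$ and $p_L$, the condition is $\rho(p_L)\le1\le\rho(p_S)$, which is (8). □

For fixed $\hat\lambda$ and $n\to\infty$, the interval (8) tends to the pseudo-stable region $[1-p_L,1-p_S]$ of [10].

## V. DISCUSSIONS

### A. Comparison with the Earlier Proof

| Step | Argument in [10] | Argument here |
|---|---|---|
| Offered load | Balance equations and phase distribution, (1)–(6) there | One sum over attempts |
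| Characteristic equation | Four node states, a multinomial sum and substitution | $1/p$ transmissions per packet |
| Lower bound | Monotonicity of a closed form, left to the reader | Termwise monotonicity |
| Upper bound | Two cases and an approximation to $W_{-1}$ | The same worst-case bound, taken node by node |
| Convergence | Monotonicity read from a graph, with no overloaded steps | Identity (6), with overloaded steps included |

Overloaded steps do occur inside $S$. At $q=q_l$, for example, every $p<p_L$ has $\rho(p)>1$. The revision [11] omits the multinomial expansion but keeps the phase distribution, and it argues that $p\mapsto e^{-\hat\lambda/p}$ is a contraction on $(p_S,1]$. That map has slope $-\ln p_S\ge1$ at $p_S$, so it is not a contraction there in the usual metric. We have not been able to compare with the full texts of [13] and [14].

Two other assertions of [10] concern behavior outside the absolute stable region, and we do not claim them. One is the probability bound in its Theorem 5. The other is the convergence of the saturated iteration to $p_A$ in its Theorem 6. The latter fails in general: for $K=\infty$ the saturated map has slope $-n(1-q)/(qp_A)$ at $p_A$, so $p_A$ is repelling whenever $n(1-q)\ge q$.

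### B. The Model Is Part of the Theorem

It is natural to ask whether Theorem 1 holds for the exact network, in which a transmission succeeds iff no other node transmits in that slot. It does not.

**Proposition 1.** *Let $K=1$, $n=50$, $\hat\lambda=0.3$ and $q=1/30$. Then $q_l<q<q_u$. Start the exact network with $M$ packets in each queue and all HOL packets in phase 1. With probability tending to 1 as $M\to\infty$, its long-run throughput is less than $5/17<\hat\lambda$.*

Proof: The proof of Corollary 1 gives $q_l<1/50<q$. Since $h(e^{-5/3})>0.31$, we have $p_S<e^{-5/3}$, and hence $q<q_u$.

In the manner of [4], compare the network with one whose nodes never run out of packets. In that network, the only node in phase 0 is the winner of the preceding slot, if there was one. Put $b=(1-q)^{49}\le e^{-49/30}<1/5$. A slot is successful with probability $b$ after a success, and with probability $nqb=5b/3$ otherwise. The long-run success rate is therefore
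$$s=\frac{5b}{3+2b}<\frac5{17}.$$

The winner of the preceding slot, with "none" as an extra state, is a finite irreducible Markov chain. By symmetry and the ergodic theorem, each node succeeds at rate $s/50<\lambda$. Its arrivals minus its successes thus tend to infinity, and are almost surely bounded below.

Drive both networks with the same arrivals and coin tosses. They agree until a queue of the exact network empties. By the lower bound just obtained, the probability that this ever happens tends to 0 as $M\to\infty$. □

## VI. CONCLUSIONS

In the independent-queue model, the absolute stable region follows from a count of one packet's transmissions and a comparison of the throughput with $-p\ln p$. The bound $q\le q_u$ starts the network at or above $p_S$. The bound $q\ge q_l$ lets the queues carry their input at and above $p_L$. Since the exact network can be unstable inside this region, a theorem for interacting queues will need different bounds.

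## REFERENCES

[1] N. Abramson, "The Aloha system – Another alternative for computer communications," *Proc. AFIPS Fall Joint Computer Conf.*, pp. 281-285, 1970.

[2] A. B. Carleial and M. E. Hellman, "Bistable behavior of Aloha-type systems," *IEEE Trans. Commun.*, vol. 23, no. 4, pp. 401-410, 1975.

[3] B. Tsybakov and V. Mikhailov, "Ergodicity of a slotted Aloha system," *Probl. Inform. Transmission*, vol. 15, no. 4, 1979.

[4] R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, pp. 918-930, 1988.

[5] C. Bordenave, D. McDonald, and A. Proutiere, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

[6] D. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, no. 2, pp. 219-223, 1987.

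[7] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[8] J. Goodman, A. G. Greenberg, N. Madras, and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, pp. 579-602, 1988.

[9] F. Farhadi and F. Ashtiani, "Stability region of a slotted Aloha network with K-exponential backoff," arXiv:1406.4448, 2014.

[10] T. T. Lee and L. Dai, "Stability and throughput of buffered Aloha with backoff," arXiv:0804.3486, 2008.

[11] T. T. Lee and L. Dai, "Buffered Aloha with K-exponential backoff – Part I: Stability and throughput analysis," arXiv:0907.4251, 2009.

[12] L. Dai and T. T. Lee, "Buffered Aloha with K-exponential backoff – Part II: Delay analysis," arXiv:0907.4254, 2009.

[13] L. Dai, "Stability and delay analysis of buffered Aloha networks," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[14] L. Dai, "A theoretical framework for random access: Stability regions and transmission control," *IEEE/ACM Trans. Networking*, vol. 30, 2022.

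[15] A. Kumar, E. Altman, D. Miorandi, and M. Goyal, "New insights from a fixed point analysis of single cell IEEE 802.11 WLANs," *Proc. IEEE INFOCOM*, 2005.

[16] S. C. Liew, Y. J. Zhang, and D. R. Chen, "Bounded mean-delay throughput and non-starvation conditions in Aloha network," arXiv:0801.4054, 2008.
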